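\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\JA}{\mathtt{JA}}
\newcommand{\XX}{\mathtt{X}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\Nac}{\mathrm{N}^{\mathrm{ac}}}
\newcommand{\Nal}{\mathrm{N}^{\alpha}}
\newcommand{\Eac}{\mathrm{EF}^{\mathrm{ac}}}
\newcommand{\Eal}{\mathrm{EF}^{\alpha}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Pow}{\mathcal{P}}
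\newcommand{\upc}{{\uparrow}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A short proof of the representation theorems for actual and alpha powers over two-agent general concurrent game frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A representation theorem says which assignments of powers to coalitions come from a game. Chen, Ju, and {\AA}gotnes proved such theorems for two agents, for both actual and alpha powers, and for each of the eight classes of general concurrent game frames obtained by imposing or omitting seriality, independence of agents, and determinism. We give a short, self-contained proof of these theorems, for arbitrary state sets. A single formula replaces the original staged construction of the game. The formula adapts a group-based construction that Ciardelli used for the powers of individual agents in standard frames. Combining the same device with a voting rule, we also show that the alpha theorem holds, in all eight classes, for every finite nonempty set of agents.
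\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Game frames and their powers}

Coalition Logic~\cite{Pau02} and Alternating-time Temporal Logic~\cite{AHK02} describe what groups of agents can achieve in \emph{concurrent game frames}. In such a frame, each available joint action of a coalition leaves open a set of next states. These sets are the \emph{actual powers} of the coalition, and their supersets are its \emph{alpha powers}.

In a standard frame, every coalition can always act (\emph{seriality}), available actions of disjoint coalitions can be combined (\emph{independence}), and an available action of all agents fixes the next state (\emph{determinism}). Li and Ju~\cite{LJ25,LJ26} made each assumption optional, obtaining eight classes of \emph{general} concurrent game frames.

\subsection{Earlier representation theorems and their proofs}

The alpha powers of standard frames were characterized by Pauly~\cite{Pau02}, with a correction for infinite state sets by Goranko, Jamroga, and Turrini~\cite{GJT13}. Related results for game forms go back to Moulin~\cite{Mou83} and Peleg~\cite{Pel98}; see also~\cite{BEGM10}. The actual powers of the individual players in a two-player game were characterized by van Benthem, Bezhanishvili, and Enqvist~\cite{BBE17}.

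Chen, Ju, and {\AA}gotnes~\cite[Theorems 1--4]{CJA26a} characterized, for two agents, the actual and the alpha powers of all coalitions in all eight classes. The part on actual powers also appears in~\cite{CJA26c}. The main step is to build a game with prescribed actual powers. In~\cite{CJA26a} this is done by introducing three levels of actions for each agent, pairing the levels in six rounds, and then adding further pairs to secure independence. The alpha theorem is derived from the actual one, separately with and without determinism. A sequel~\cite{CJA26b} treats finitely many agents by means of auxiliary indices and power profiles. Among its results is the alpha theorem for the four classes in which independence is not imposed.

The construction closest to ours is due to Ciardelli~\cite[Theorem 2.2]{Cia26}, who characterized the actual powers of individual agents in standard frames with two or more agents. He puts a group structure on the state set and lets each agent submit a power and a state. The outcome is the product of the submitted states if it lies in all the submitted powers, and a default common state otherwise. An older form of this device is the sum modulo the number of players used in~\cite{Pau02}. Ciardelli's games are always serial, independent, and deterministic. In particular, the powers of their grand coalition cannot be prescribed separately, as the theorem of~\cite{CJA26a} requires.

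\subsection{Our work}

We reprove the two-agent theorems of~\cite{CJA26a} in full. Our observation is that Ciardelli's device handles all eight classes at once when it is used to select a \emph{power of the grand coalition} instead of a state. Sets of states already form a group under symmetric difference. So each agent submits one of its own powers together with an arbitrary set. The symmetric difference of the two arbitrary sets selects a power of the grand coalition inside both submitted powers. If there is none to select, the pair of actions is unavailable.

One computation, equation~\eqref{eq:row} below, then yields the powers of all four coalitions. There are no levels or pairing rounds, and hence no invariant to maintain between stages. The construction needs no extra step for independence and no separate case for states without successors. It uses the same action set at every state, and this set is finite if the state set is. For alpha powers we keep the reduction of~\cite{CJA26a}, but verify it once for all eight classes. No earlier result is used in our proofs.

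As a supplement, we prove the alpha theorem for all finite nonempty agent sets and all eight classes. This was known for standard frames and for the four classes without independence. We know of no earlier statement for the other three classes, although the independent and deterministic case follows from the standard one state by state.

The paper is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the definitions.
\item Sections~\ref{sec:actual} and~\ref{sec:alpha} prove the two-agent theorems for actual and alpha powers.
\item Section~\ref{sec:finite} proves the finite-agent alpha theorem. The two-agent proofs do not depend on it.
\item Section~\ref{sec:conclusion} comments on the scope of the method.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We first recall game frames, and then powers and representation. The notions and terminology, here and in Definitions~\ref{def:actual} and~\ref{def:alpha}, are those of~\cite{CJA26a}.

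\subsection{General concurrent game frames and their eight classes}

Fix a finite nonempty set $\AG$ of agents. The letters $C,D$ range over its subsets, the \textbf{coalitions}, and we write $a$ for $\{a\}$. Given a set $\AC$ of actions, $\JA_C$ is the set of functions $\sigma_C\colon C\to\AC$, the \textbf{joint actions} of $C$. The empty coalition has exactly one joint action, $\emptyset$.

\begin{definition}[General concurrent game frames]
A \textbf{general concurrent game frame} is given by nonempty sets $\ST$ of states and $\AC$ of actions, and an arbitrary function $\out_\AG\colon\ST\times\JA_\AG\to\Pow(\ST)$. For each coalition $C$, put
\[
\out_C(s,\sigma_C)=\bigcup\{\out_\AG(s,\sigma)\mid \sigma\in\JA_\AG,\ \sigma|_C=\sigma_C\},
\]
and call $\sigma_C$ \textbf{available} at $s$ if this set is nonempty. The frame is:
\begin{itemize}
\item \textbf{serial} ($\mathtt S$) if every coalition has an available joint action at every state;
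\item \textbf{independent} ($\mathtt I$) if, for disjoint $C$ and $D$, the union $\sigma_C\cup\sigma_D$ is available at every state where $\sigma_C$ and $\sigma_D$ are;
\item \textbf{deterministic} ($\mathtt D$) if every nonempty value of $\out_\AG$ is a singleton.
\end{itemize}
\end{definition}

In~\cite{CJA26a}, the functions $\out_C$ and the sets of available actions are listed as components of the frame. The GCI- and ODA-conditions imposed there say exactly that they are obtained from $\out_\AG$ as above.

Let $\ES=\{\epsilon,\mathtt S,\mathtt I,\mathtt D,\mathtt{SI},\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$. For $\XX\in\ES$, an \textbf{$\XX$-frame} is a frame having at least the properties named in $\XX$. The same convention will apply to neighborhood frames.

\subsection{Powers, neighborhood frames, and representation}

For $\Delta\subseteq\Pow(\ST)$, let $\upc\Delta=\{X\subseteq\ST\mid Z\subseteq X\text{ for some }Z\in\Delta\}$. The sets of \textbf{actual powers} and of \textbf{alpha powers} of $C$ at $s$ are
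\[
\Eac_C(s)=\{\out_C(s,\sigma_C)\mid\sigma_C\in\JA_C\}\setminus\{\emptyset\}
\qquad\text{and}\qquad
\Eal_C(s)=\upc\Eac_C(s).
\]

\begin{definition}[Neighborhood frames and representation]
An \textbf{actual neighborhood frame} consists of a nonempty set $\ST$ and a function $\Nac_C\colon\ST\to\Pow(\Pow(\ST))$ for each $C$. It \textbf{$\AC$-represents} a game frame on $\ST$ if $\Nac_C=\Eac_C$ for all $C$.

An \textbf{alpha neighborhood frame} consists likewise of $\ST$ and functions $\Nal_C$, where each $\Nal_C(s)$ is closed under supersets. It \textbf{$\alpha$-represents} a game frame on $\ST$ if $\Nal_C=\Eal_C$ for all $C$.
\end{definition}

A representation theorem for a class of game frames gives conditions on neighborhood frames that are necessary (\textbf{havingness}) and sufficient (\textbf{enoughness}) for representing a member of the class.

\paragraph{Convention.}
Every condition in this paper concerns one state at a time, and each of our constructions uses one action set for all states. We therefore fix an arbitrary state $s$ and omit it from the notation. Conditions are understood to hold, and constructions to be made, at every $s$.

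\section{Representing actual powers for two agents}
\label{sec:actual}

We state the conditions, prove havingness, and then give the construction for enoughness.

\subsection{The eight classes of actual neighborhood frames}

\begin{definition}[$\AC$-representative frames]
\label{def:actual}
Let $\AG=\{a,b\}$. An actual neighborhood frame is \textbf{$\AC$-representative} if, for all $C\subseteq D$:
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item\label{A1} \textbf{Triviality of the empty coalition:} $\Nac_\emptyset$ has at most one member.
\item\label{A2} \textbf{Liveness:} $\emptyset\notin\Nac_C$.
\item\label{A3} \textbf{Inclusion:} every member of $\Nac_D$ is a subset of a member of $\Nac_C$.
\item\label{A4} \textbf{Decomposition:} every member of $\Nac_C$ is a union of members of $\Nac_D$.
\end{enumerate}
Such a frame is:
\begin{itemize}
\item \textbf{$\AC$-serial} if every $\Nac_C$ is nonempty;
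\item \textbf{$\AC$-independent} if, for disjoint $C,D$ and all $X\in\Nac_C$, $Y\in\Nac_D$, some $Z\in\Nac_{C\cup D}$ satisfies $Z\subseteq X\cap Y$;
\item \textbf{$\AC$-deterministic} if every member of $\Nac_\AG$ is a singleton.
\end{itemize}
\end{definition}

\subsection{Actual havingness}

\begin{theorem}[Actual havingness]
\label{thm:ac-having}
Let $\AG=\{a,b\}$ and $\XX\in\ES$. An actual neighborhood frame that $\AC$-represents a general concurrent game $\XX$-frame is an $\AC$-representative $\XX$-frame.
\end{theorem}

\begin{proof}
Condition \ref{A1} holds because $\JA_\emptyset$ is a singleton, and \ref{A2} holds by the definition of $\Eac_C$. For $C\subseteq D$, grouping the extensions of $\sigma_C$ to $\AG$ by their restrictions to $D$ gives
\begin{equation}
\label{eq:union}
\out_C(\sigma_C)=\bigcup\{\out_D(\sigma_D)\mid\sigma_D\in\JA_D,\ \sigma_D|_C=\sigma_C\}.
\end{equation}
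Each nonempty term on the right is contained in the left side, which gives \ref{A3}. Discarding the empty terms gives \ref{A4}.

Since $\Nac_C=\Eac_C$, $\AC$-seriality and $\AC$-determinism merely restate seriality and determinism of the game. If the game is independent and $\sigma_C,\sigma_D$ are available actions of disjoint coalitions, then $\out_{C\cup D}(\sigma_C\cup\sigma_D)$ is an actual power of $C\cup D$. By~\eqref{eq:union}, it is contained in $\out_C(\sigma_C)\cap\out_D(\sigma_D)$.
\end{proof}

This argument does not use the number of agents.

\subsection{Actual enoughness}

For each nonempty $\Delta\subseteq\Pow(\ST)$, choose a default member $d(\Delta)\in\Delta$, and put $d(\emptyset)=\emptyset$. For $Z\subseteq\ST$, let
\[
\sel(\Delta,Z)=
\begin{cases}
Z & \text{if } Z\in\Delta,\\
d(\Delta) & \text{otherwise.}
\end{cases}
\]
Thus $\sel(\Delta,Z)\in\Delta$ if $\Delta$ is nonempty, and $\sel(\emptyset,Z)=\emptyset$. We write $\sd$ for symmetric difference, so that $U\sd(U\sd Z)=Z$.

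\begin{theorem}[Actual enoughness]
\label{thm:ac-enough}
Let $\AG=\{a,b\}$ and $\XX\in\ES$. For each $\AC$-representative $\XX$-frame there is a general concurrent game $\XX$-frame that it $\AC$-represents. The action set can be taken to be $\Pow(\ST)\times\Pow(\ST)$.
\end{theorem}

\begin{proof}
For $K\subseteq\ST$, let $\Delta_K=\{Z\in\Nac_\AG\mid Z\subseteq K\}$. If $a$ plays $(X,U)$ and $b$ plays $(Y,V)$, define
\begin{equation}
\label{eq:game}
\out_\AG\bigl((X,U),(Y,V)\bigr)=
\begin{cases}
\sel(\Delta_{X\cap Y},\,U\sd V) & \text{if } X\in\Nac_a\text{ and }Y\in\Nac_b,\\
\emptyset & \text{otherwise.}
\end{cases}
\end{equation}
We claim that, for all $X\in\Nac_a$ and $U\subseteq\ST$,
\begin{equation}
\label{eq:row}
\bigl\{\out_\AG\bigl((X,U),(Y,V)\bigr)\bigm| Y,V\subseteq\ST\bigr\}\setminus\{\emptyset\}=\Delta_X.
\end{equation}
Indeed, each set on the left belongs to some $\Delta_{X\cap Y}\subseteq\Delta_X$. Conversely, let $Z\in\Delta_X$. By \ref{A3}, $Z\subseteq Y$ for some $Y\in\Nac_b$. Then $Z\in\Delta_{X\cap Y}$, so the reply $(Y,U\sd Z)$ yields $Z$, which is nonempty by \ref{A2}.

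\medskip\noindent\textbf{The game has the prescribed powers.}
\begin{itemize}
\item If $X\in\Nac_a$, then $\out_a((X,U))=\bigcup\Delta_X=X\neq\emptyset$ by \eqref{eq:row}, \ref{A4}, and \ref{A2}. Otherwise $\out_a((X,U))=\emptyset$. Hence $\Eac_a=\Nac_a$, and by symmetry $\Eac_b=\Nac_b$.
\item By \eqref{eq:row} and \ref{A3}, $\Eac_\AG=\bigcup_{X\in\Nac_a}\Delta_X=\Nac_\AG$.
\item We have $\out_\emptyset(\emptyset)=\bigcup\Nac_\AG$, which equals $\bigcup\Nac_\emptyset$ by \ref{A3} and \ref{A4}. Hence $\Eac_\emptyset=\{\bigcup\Nac_\emptyset\}\setminus\{\emptyset\}$, and this is $\Nac_\emptyset$ by \ref{A1} and \ref{A2}.
\end{itemize}

\noindent\textbf{The game is an $\XX$-frame.}
Seriality and determinism depend only on the actual powers, so they transfer. Suppose the neighborhood frame is $\AC$-independent. Independence of the game is trivial when one of the two coalitions is empty, so let $(X,U)$ be available for $a$ and $(Y,V)$ for $b$. Then $X\in\Nac_a$ and $Y\in\Nac_b$, whence $\Delta_{X\cap Y}\neq\emptyset$. The outcome of the pair is therefore a member of $\Nac_\AG$, and is nonempty by \ref{A2}.
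\end{proof}

\paragraph{Remarks.}
To see what the second coordinates do, take $\ST=\{u,v\}$, $\Nac_\emptyset=\Nac_a=\Nac_b=\{\ST\}$, and $\Nac_\AG=\{\{u\},\{v\}\}$, as in~\cite[Appendix C]{CJA26a}. One action per individual power would give a single pair of actions, too few for two outcomes. In~\eqref{eq:game}, with default $\{u\}$, an available pair yields $\{v\}$ if $U\sd V=\{v\}$ and yields $\{u\}$ otherwise. Whatever one agent plays, the other can bring about either outcome.

The axiom of choice enters only through $d$. The construction in~\cite{CJA26a} makes such choices too.

\section{Representing alpha powers for two agents}
\label{sec:alpha}

We state the conditions and one auxiliary fact, and then prove havingness and enoughness. Only the last step assumes two agents.

\subsection{The eight classes of alpha neighborhood frames}

In an alpha neighborhood frame, let $\Core_C$ be the set of $\subseteq$-minimal members of $\Nal_C$, and put $T=\bigcup\Core_\emptyset$.

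\begin{definition}[$\alpha$-representative frames]
\label{def:alpha}
An alpha neighborhood frame is \textbf{$\alpha$-representative} if, for all $C\subseteq D$:
\begin{enumerate}[label=(B\arabic*),leftmargin=3.5em]
\item\label{B1} \textbf{Triviality of the empty coalition:} if $\Nal_\emptyset\neq\emptyset$, then $\Core_\emptyset$ is a singleton.
\item\label{B2} \textbf{Liveness:} $\emptyset\notin\Nal_C$.
\item\label{B3} \textbf{Groundedness:} if $X\in\Nal_C$, then some subset of $X\cap T$ is in $\Nal_C$; equivalently, $X\cap T\in\Nal_C$.
\item\label{B4} \textbf{Monotonicity:} $\Nal_C\subseteq\Nal_D$.
\end{enumerate}
Such a frame is:
\begin{itemize}
\item \textbf{$\alpha$-serial} if every $\Nal_C$ is nonempty;
\item \textbf{$\alpha$-independent} if $X\cap Y\in\Nal_{C\cup D}$ for disjoint $C,D$ and all $X\in\Nal_C$, $Y\in\Nal_D$;
\item \textbf{$\alpha$-deterministic} if every member of $\Core_\AG$ is a singleton and $T\subseteq\bigcup\Core_\AG$.
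\end{itemize}
\end{definition}

\subsection{An auxiliary fact}

Given $\XX\in\ES$ and an $\alpha$-representative $\XX$-frame, we take as candidate actual powers the families used in~\cite{CJA26a}:
\[
\M_C=
\begin{cases}
\{\{t\}\mid t\in T\} & \text{if } C=\AG\text{ and }\mathtt D\text{ occurs in }\XX,\\
\{X\in\Nal_C\mid X\subseteq T\} & \text{otherwise.}
\end{cases}
\]

\begin{fact}
\label{fact:basis}
In an $\alpha$-representative $\XX$-frame, the following hold for every $C$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $T=\emptyset$, then $\Nal_C=\emptyset$. Otherwise $T$ is the least member of $\Nal_\emptyset$, and $T\in\Nal_C$.
\item $\M_C\subseteq\Nal_C$, and every $X\in\Nal_C$ with $X\subseteq T$ is a union of members of $\M_C$.
\item $\Nal_C=\upc\M_C$.
\end{enumerate}
\end{fact}

\begin{proof}
(i) The first claim follows from \ref{B2} and \ref{B3}. If $T\neq\emptyset$, then $\Core_\emptyset=\{T\}$ by \ref{B1}, so $T\in\Nal_C$ by \ref{B4}. For $X\in\Nal_\emptyset$ we have $X\cap T\in\Nal_\emptyset$ by \ref{B3}, so $T\subseteq X$ by minimality of $T$.

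(ii) In the first case of the definition, $\alpha$-determinism gives $\{t\}\in\Nal_\AG$ for each $t\in T$, and every subset of $T$ is a union of such singletons. In the second case, $X$ itself is in $\M_C$.

(iii) If $X\in\Nal_C$, then $X\cap T$ is a nonempty member of $\Nal_C$ by \ref{B3} and \ref{B2}, so by (ii) it contains a member of $\M_C$. The converse holds by (ii) and closure under supersets.
\end{proof}

\subsection{Alpha havingness}

\begin{theorem}[Alpha havingness]
\label{thm:al-having}
Let $\AG$ be finite and nonempty, and let $\XX\in\ES$. An alpha neighborhood frame that $\alpha$-represents a general concurrent game $\XX$-frame is an $\alpha$-representative $\XX$-frame.
\end{theorem}

\begin{proof}
We have $\Nal_C=\upc\Eac_C$. Hence $\Core_\emptyset=\{\out_\emptyset(\emptyset)\}\setminus\{\emptyset\}$, which gives \ref{B1} and $T=\out_\emptyset(\emptyset)$. Every actual power is a nonempty subset of $T$, which gives \ref{B2} and \ref{B3}. By~\eqref{eq:union}, an actual power of $C$ contains one of any $D\supseteq C$, which gives \ref{B4}.

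If the game is serial or independent, then its actual powers are $\AC$-serial or $\AC$-independent, respectively, by the proof of Theorem~\ref{thm:ac-having}. Closing under supersets gives the corresponding alpha property. If the game is deterministic, then $\Eac_\AG=\{\{t\}\mid t\in T\}$, and these singletons are exactly the members of $\Core_\AG$.
\end{proof}

\subsection{Alpha enoughness}

\begin{theorem}[Alpha enoughness]
\label{thm:al-enough}
Let $\AG=\{a,b\}$ and $\XX\in\ES$. For each $\alpha$-representative $\XX$-frame there is a general concurrent game $\XX$-frame that it $\alpha$-represents. The action set can be taken to be $\Pow(\ST)\times\Pow(\ST)$.
\end{theorem}

\begin{proof}
We use Fact~\ref{fact:basis} to check that the families $\M_C$ form an $\AC$-representative $\XX$-frame. By (i), $\M_\emptyset\subseteq\{T\}$, which gives \ref{A1}. Condition \ref{A2} follows from (ii) and \ref{B2}. Conditions \ref{A3} and \ref{A4} are trivial for $C=D$, so let $C\subsetneq D$. If $X\in\M_D$, then $\emptyset\neq X\subseteq T$, and $T\in\M_C$ by (i), since $C\neq\AG$. If $X\in\M_C$, then $X\in\Nal_D$ by \ref{B4}, so $X$ is a union of members of $\M_D$ by (ii).

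By (iii), $\alpha$-seriality gives $\AC$-seriality, and $\alpha$-independence gives $\AC$-independence. If $\mathtt D$ occurs in $\XX$, then $\M_\AG$ consists of singletons by definition.

Theorem~\ref{thm:ac-enough} now supplies a game $\XX$-frame with $\Eac_C=\M_C$ for all $C$. By (iii), $\Eal_C=\upc\M_C=\Nal_C$.
\end{proof}

This completes the proof of the two-agent representation theorems of~\cite{CJA26a}, including the remarks there that finitely many actions suffice when $\ST$ is finite.

\section{Alpha enoughness for finite agent sets}
\label{sec:finite}

With more agents, intermediate coalitions need a way to exercise their powers. As in the classical constructions~\cite{Pel98,Pau02}, we intersect sets chosen by disjoint groups of agents. We then select the outcome as in~\eqref{eq:game}. An admissibility test takes care of frames that are not independent.

\begin{theorem}[Finite-agent alpha enoughness]
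\label{thm:finite}
Theorem~\ref{thm:al-enough} holds for every finite nonempty set $\AG$.
\end{theorem}

\begin{proof}
If $T=\emptyset$, all neighborhoods at the state are empty by Fact~\ref{fact:basis}(i), and $\mathtt S$ does not occur in $\XX$. It then suffices to make all outcomes at the state empty. So assume $T\neq\emptyset$.

\medskip\noindent\textbf{The game.}
Each agent $i$ plays a pair $(X_i,U_i)$ of sets of states, and is said to \emph{vote} for $X_i$. A joint action $\sigma_C$ \emph{adopts} a set $X\subseteq\ST$ if
\[
X\in\Nal_{\{i\in C\,\mid\,X_i=X\}}.
\]
By Fact~\ref{fact:basis}(i), $T$ is always adopted, and any set adopted without votes contains $T$. Let $K(\sigma_C)\subseteq T$ be the intersection of the adopted sets. By \ref{B4}, extending a joint action can only shrink $K$. Call $\sigma_C$ \emph{admissible} if $K(\sigma_C|_D)\in\Nal_D$ for all $D\subseteq C$.

Now write $\Delta_K=\{Z\in\M_\AG\mid Z\subseteq K\}$. For $\sigma\in\JA_\AG$, let $U(\sigma)$ be the symmetric difference of all the $U_i$, and define
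\[
\out_\AG(\sigma)=
\begin{cases}
\sel\bigl(\Delta_{K(\sigma)},U(\sigma)\bigr) & \text{if $\sigma$ is admissible,}\\
\emptyset & \text{otherwise.}
\end{cases}
\]
An inadmissible $\sigma_C$ has no admissible extension, so it is unavailable. We claim that every admissible $\sigma_C$ satisfies
\begin{equation}
\label{eq:admissible}
\out_C(\sigma_C)\subseteq K(\sigma_C)
\qquad\text{and}\qquad
\out_C(\sigma_C)\in\Nal_C.
\end{equation}
In particular, it is then available, by \ref{B2}.

The inclusion holds because $\out_\AG(\sigma)\subseteq K(\sigma)\subseteq K(\sigma_C)$ for every extension $\sigma$ of $\sigma_C$. For the second part, put $L=K(\sigma_C)$. Since $L\in\Nal_C\subseteq\Nal_\AG$ and $L\subseteq T$, Fact~\ref{fact:basis}(ii) and \ref{B2} give $\bigcup\Delta_L=L\neq\emptyset$. If $C=\AG$, the outcome thus belongs to $\Delta_L\subseteq\Nal_\AG$. If $C\neq\AG$, extend $\sigma_C$ to $\sigma$ by letting all other agents vote for $T$. These votes do not change which sets are adopted, so for every $D\subseteq\AG$,
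\[
K(\sigma|_D)=K(\sigma_C|_{D\cap C})\in\Nal_{D\cap C}\subseteq\Nal_D.
\]
Hence $\sigma$ is admissible and $K(\sigma)=L$, whatever the second coordinates are. An agent outside $C$ can choose its second coordinate so that $U(\sigma)$ is any given member of $\Delta_L$. Therefore $\out_C(\sigma_C)=L\in\Nal_C$, proving~\eqref{eq:admissible}.

\medskip\noindent\textbf{The game has the prescribed powers.}
By~\eqref{eq:admissible} and closure under supersets, $\Eal_C\subseteq\Nal_C$. Conversely, let $X\in\Nal_C$, and take $\sigma_C$ in which all members of $C$ vote for $X$. For $D\subseteq C$, the set $K(\sigma_C|_D)$ is $X\cap T$ if $X\in\Nal_D$, and is $T$ otherwise. It belongs to $\Nal_D$ in both cases, by \ref{B3} and Fact~\ref{fact:basis}(i). So $\sigma_C$ is admissible, and \eqref{eq:admissible} gives $\emptyset\neq\out_C(\sigma_C)\subseteq X\cap T$. Hence $X\in\Eal_C$.

\medskip\noindent\textbf{The game is an $\XX$-frame.}
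Every coalition has an available action at this state, since $T\in\Eal_C$. If $\mathtt D$ occurs in $\XX$, the nonempty values of $\out_\AG$ are singletons, being members of $\M_\AG$. Finally, suppose that $\mathtt I$ occurs in $\XX$. For any $\sigma_C$, the set $K(\sigma_C)$ is the intersection of $T\in\Nal_\emptyset$ with the finitely many adopted sets that receive a vote. Distinct sets have disjoint groups of voters, so $K(\sigma_C)\in\Nal_C$ by $\alpha$-independence and \ref{B4}. Thus all joint actions are admissible, hence available, and independence holds.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For two agents, the single outcome function~\eqref{eq:game} proves enoughness for actual powers in all eight classes, and the alpha theorem follows by a short reduction. Theorems~\ref{thm:al-having} and~\ref{thm:finite} show that the alpha conditions of~\cite{CJA26a} remain necessary and sufficient for every finite nonempty agent set.

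For actual powers, our proof uses the fact that each coalition of two agents is empty, a singleton, or the grand coalition. The restriction cannot simply be dropped, since conditions \ref{A1}--\ref{A4} are insufficient for three agents~\cite[Section 6]{CJA26a}. Characterizations of actual powers for larger agent sets, in terms of additional structure, are given in~\cite{CJA26b}.

\end{document}
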